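# Network Growth Breaks the 1−1/e Barrier: A Computational Phase Transition in Evolving Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolving Influence Maximization (**EIM**) asks for $K$ seed users in today's network whose cascade is largest in the network that preferential attachment will grow from it. The problem is NP-hard, and no guarantee beyond the static ratio $1-1/e$ was known. We show that its approximability has a discontinuous phase transition at an explicit growth factor $\lambda_c$.

Below $\lambda_c$, the optimal polynomial-time ratio is exactly $1-1/e$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Above $\lambda_c$, this barrier can be beaten on every network and for every budget, by a margin that does not vanish at $\lambda_c$. When the budget is a small fraction of the network, we determine the optimal ratio: it jumps from $1-1/e\approx0.632$ to $\sqrt{1-1/e}\approx0.795$ and then rises to $1$ along an explicit curve.

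The proof has three components: (1) a formula for the future influence that holds for arbitrary present networks; (2) a seed selection algorithm built on discounted reverse-reachable sets; and (3) a reduction that matches the algorithm along the whole curve.

## I. Introduction

Influence Maximization (IM) seeks $K$ users who trigger the largest expected cascade. Under the Independent Cascade (IC) model, greedy selection achieves the ratio $1-1/e-\varepsilon$ [2], and beating $1-1/e$ is NP-hard [3].

Wu, Fu, Zhang, Meng, Wang and Chen [1] observed that a network keeps growing while a campaign runs. They formulated **EIM**, in which seeds are chosen among present users and influence is counted after growth under the Preferential Attachment (PA) rule. They proved that EIM is NP-hard and submodular. Their algorithm Evo-IMM targets the ratio $1-1/e-\varepsilon$ for a surrogate objective, which credits each present user with its expected new neighbors. The surrogate omits cascades that pass through newcomers and return to the present network.

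**This leaves a basic question: how well can the true objective be optimized, and does growth make the task harder or easier?** There are three obstacles. (1) The present network is arbitrary, so it has no random-graph description. (2) Influence can cross between present users and newcomers any number of times. (3) The objective is still a coverage function, so submodularity alone gives nothing beyond $1-1/e$.

We answer the question in Theorem 1. The cascades omitted by the surrogate turn out to decide the complexity of the problem. At a critical amount of growth they become self-sustaining, and the final influence then scales as the *square root* of what the seeds cover in the present network. A loss of $1-1/e$ in coverage costs only $\sqrt{1-1/e}$ in influence. Three components make this precise.

(1) We reduce the interaction between present and future to one scalar equation. Its root determines the influence up to an error negligible relative to the network size (Sections IV and V).

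(2) The equation turns EIM into a family of weighted coverage problems on the present network. We solve these greedily (Section VI).

(3) We embed maximum coverage in trees that attract as few newcomers as possible along each path. This gives the matching hardness (Section VII).

## II. Related Works

### A. Static Influence Maximization Problem

Reverse-reachable (RR) sets were introduced by Borgs et al. [5], and the ratio $1-1/e-\varepsilon$ is now attainable in nearly linear time for every budget [6]. For symmetric probabilities, Khanna and Lucier [7] beat $1-1/e$ by a small constant, and Schoenebeck and Tao [8] proved APX-hardness. Rubinstein and Zhao [9] beat $1-1/e$ by randomizing the budget. Here the budget and the present probabilities, which may be asymmetric, are both worst-case.

Kolumbus and Solomon [10] found that optimizing seeds pays mainly near the percolation threshold. Akbarpour et al. [11] showed that a few extra random seeds can replace targeting in random networks. Corollary 1 below is a counterpart of these findings for arbitrary present networks. Neither work determines an approximation threshold.

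### B. Dynamic Influence Maximization Problem

The closest work is [1], from which we take the objective, the PA rule, and the idea of favoring RR sets whose roots have high degree. Li et al. [12] simulate the growth and optimize on the result. Peng [13] maintains a $(1-1/e-\varepsilon)$-approximation under observed insertions. To our knowledge, no earlier result shows that growth improves the achievable ratio.

### C. Percolation in Growing Networks

Percolation in PA-type graphs is studied in [14]–[16], among others. We borrow several tools:

- The interval representation of PA and its limiting tree come from Bollobás and Riordan [17] and Berger et al. [18]. We adapt them to a large, arbitrary initial network.
- Merging large clusters with a few extra edges is the sprinkling method [19].
- Square-root response at criticality is classical [20], and it appears in the influence bounds of [21].

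The best-known computational phase transition is that of the hard-core model [22], [23].

## III. Evolving Influence Maximization

### A. Problem Formulation

Fix integers $m\ge2$ and $d\ge1$, and a rational $p\in(0,1]$.

**Present network.** The input is a simple graph $G=(V,E)$ with $n$ users and degrees $d_v\ge d$. Taking $d=1$ excludes only isolated users. Each edge consists of two arcs with arbitrary probabilities in $[0,1]$, so directed networks are included. Put $D=2|E|$. The *volume* $\operatorname{vol}B$ of a set of users is the sum of their degrees.

**PA rule.** For a growth factor $\lambda>1$, the network $G^\lambda$ arises by adding $\lfloor(\lambda-1)|E|/m\rfloor$ newcomers, each using $m$ consecutive slots. In slot $j$, the current newcomer receives a half-edge. It picks one of the $D+2j-1$ existing half-edges uniformly and is joined to its owner. This is the rule of [1, Lemma 2].

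Both arcs of a new edge have probability $p$. Independent random weights in $[0,1]$ with mean $p$ give the same model.

**Definition 1** (EIM problem [1]). Each arc is live independently with its probability. For $S\subseteq V$, let $I(S)$ be the expected number of users reachable from $S$ along live arcs of $G^\lambda$. The expectation includes the growth. Given $G$ and $K$, maximize $I(S)$ subject to $|S|=K$.

The function $I$ is monotone and submodular. Simulation estimates it to inverse-polynomial accuracy in polynomial time.

**Definition 2** (Optimal ratio). For rational constants $\lambda>1$ and $\kappa>0$, consider the inputs with $K\le\kappa|E|$. Let $\rho(\lambda,\kappa)$ be the supremum of the ratios that a randomized polynomial-time algorithm guarantees on them with probability $2/3$. We write $\kappa=\infty$ for unrestricted budgets.

### B. Overview of the Results

The critical growth factor is
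$$\lambda_c=\left(1+\frac{2}{(m-1)\bigl(1+(d+1)p\bigr)}\right)^{1/p}. \tag{1}$$
For $0\le\tau<u$, define $w=w_\tau(u)>u$ and $\Psi(\tau)$ by
$$w(w-\tau)=\frac{u(u-\tau)}{1-e^{-1-u}},\qquad \Psi(\tau)=\inf_{u>\tau}\frac{u}{w_\tau(u)}, \tag{2}$$
and set $\Psi(\infty)=1$. We have $(u/w)^2\ge1-e^{-1-u}$, with equality when $\tau=0$. Hence
$$\Psi(0)=\sqrt{1-1/e},\qquad \Psi(\tau)\ge\sqrt{1-e^{-1-\tau}}.$$

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $c_*=c_*(m,p,d)>0$ such that the following hold.*

*(a) If $1<\lambda<\lambda_c$, then $\rho(\lambda,\kappa)=1-1/e$ for every $\kappa$, including $\kappa=\infty$.*

*(b) Let $\kappa\to0$, and let $\lambda>\lambda_c$ stay bounded, with $c_*(\lambda-\lambda_c)\ln(1/\kappa)\to\tau\in[0,\infty]$. Then*
$$\rho(\lambda,\kappa)\to\Psi(\tau).$$

*(c) For every $\bar\lambda>\lambda_c$, $\ \inf_{\lambda_c<\lambda\le\bar\lambda}\rho(\lambda,\infty)>1-1/e$.*

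The complexity assumption is used only for upper bounds on $\rho$. Parts (a) and (c) show that the ratio is discontinuous at $\lambda_c$. Part (b) gives the size of the jump for small budgets. It also shows that the intermediate regime is wide, since its width shrinks only as $1/\ln(1/\kappa)$.

**Example.** Take $p=0.05$ and $m=20$, roughly the parameters of the Topic network in [1]. Then $\lambda_c\approx6.2$ for $d=1$ and $\lambda_c\approx2.7$ for $d=m$. The curve $\Psi$ does not depend on these parameters: $\Psi(0.1)\approx0.88$ and $\Psi(1)\approx0.98$.

## IV. Modeling Network Evolution

We describe what a backward search along live arcs sees among the newcomers. Let $\ell=\sqrt\lambda$. A newcomer has *position* $r\in[1,\ell]$ if it joins when there are about $r^2|E|$ edges. Let $\Gamma_a$ denote the Gamma law with shape $a$ and rate $1$.

**Definition 3** (PA tree). A node of type $(r,a,f)$ draws a weight $W\sim\Gamma_a$ and independently produces two kinds of children.

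1. Each point $r'$ of a Poisson process of rate $pW/r$ on $(r,\ell]$ gives a child of type $(r',m,m-1)$.
2. Each of its $f$ free slots, with probability $p$, draws $r'$ uniformly from $[0,r]$. If $r'>1$, this gives a child of type $(r',m+1,m)$. Otherwise it gives a leaf called a *gate*.

A gate represents an entry into the present network. Let $Z(r,a,f)\le\infty$ be the number of gates in the tree. For $x\in(0,1]$, define
$$\Lambda(x)=p\int_1^\ell\mathbb E\bigl[1-(1-x)^{Z(r,m,m-1)}\bigr]\,dr,$$
$$\Theta(x)=\frac1m\int_1^\ell\mathbb E\bigl[1-(1-x)^{Z(r,m,m)}\bigr]\,r\,dr.$$
If each gate is influenced with probability $x$, then $\Lambda(x)$ is the rate at which newcomers return influence to the present network, and $D\Theta(x)$ counts the influenced newcomers. Neither function depends on $G$.

**Lemma 1.** *(i) $\Lambda$ and $\Theta$ are positive, concave in $x$, nondecreasing in $x$ and $\lambda$, and jointly continuous.*

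*(ii) Let $\lambda<\lambda_\infty:=\left(\frac{m+1}{m-1}\right)^{1/p}$. Then both functions vanish at $x=0$, and their first two $x$-derivatives are jointly continuous up to $x=0$. Moreover $\Theta'(0)>0$, and*
$$\Lambda'(0)=A(\lambda):=\frac{(m-1)p(\lambda^p-1)}{m+1-(m-1)\lambda^p}.$$

The proof is in Appendix A. Note that $\lambda_c<\lambda_\infty$, and that $\lambda_c$ is the solution of $(d+1)A(\lambda)=1$.

## V. Estimating Evolving Influences

### A. The Balance Equation

Let $R(v)$ be the RR set of $v$ in $G$, that is, the set of users with a live path to $v$ inside $G$, including $v$. Put $\xi_S(v)=\operatorname{vol}R(v)$ if $R(v)\cap S=\emptyset$, and $\xi_S(v)=\infty$ otherwise.

The *profile* of $(G,S)$ consists of $\bar n=n/D$ and the numbers
$$\pi_j=\frac1D\sum_vd_v\Pr[\xi_S(v)=j],\qquad \nu_j=\frac1D\sum_v\Pr[\xi_S(v)=j]\qquad(d\le j<\infty).$$
Coordinatewise limits of profiles are also called profiles. Define
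$$g(y)=1-\sum_j\pi_j(1+y)^{d-j},\qquad Q(x)=1-(1-x)(1+\Lambda(x))^{d+1}.$$
The *balance equation* is
$$g(\Lambda(x))=Q(x). \tag{3}$$
Given a root $x\in(0,1]$, set
$$F=\Theta(x)+\bar n-\sum_j\nu_j(1+\Lambda(x))^{-j}. \tag{4}$$

**Lemma 2.** *(i) Equation (3) has at most one root in $(0,1]$. The difference $g(\Lambda(x))-Q(x)$ is positive before the root and negative after it. A root exists if $\lambda>\lambda_c$ or $\sum_j\pi_j<1$.*

*(ii) Suppose that $\lambda$ converges to a limit above $1$ and that the profile converges. If the limit has a root, then the roots and the values $F$ converge to those of the limit. Conversely, a positive limit of roots is a root of the limiting equation.*

*Proof.* Let $\Phi(y)=1-\sum_j\pi_j(1+y)^{-j-1}$. Then
$$g(\Lambda(x))-Q(x)=(1+\Lambda(x))^{d+1}\bigl(\Phi(\Lambda(x))-x\bigr). \tag{5}$$
For $0<\theta<1$ and $y>0$, we have $\Lambda(\theta x)\ge\theta\Lambda(x)$ and $\Phi(\theta y)>\theta\Phi(y)$. So $\Phi(\Lambda(x))/x$ is strictly decreasing. It is at most $1$ at $x=1$.

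This ratio exceeds $1$ for small $x$ if $\sum_j\pi_j<1$. It also does so if $\lambda>\lambda_c$, because $\Phi(y)\ge1-(1+y)^{-d-1}$, $\Lambda$ is monotone in $\lambda$, and $(d+1)A>1$ on $(\lambda_c,\lambda_\infty)$. This proves (i).

For (ii), the series in (3) and (4) have geometric tails. Both expressions therefore converge locally uniformly on $(0,1]$, and the strict sign change in (i) gives the claim. ∎

For $S\ne\emptyset$ a root exists, and we write $g_S$, $x_S$ and $F(S)$. For $\lambda>\lambda_c$, let $x_0$ be the root when $\pi_d=1$, so that $Q(x_0)=0$. Since $g\ge0$, every root is at least $x_0$.

With $z=1/(1+\Lambda(x_S))$, formula (4) becomes
$$F(S)=\Theta(x_S)+\bar n(1-z^d)+\frac{z^d}{D}\sum_v\mathbb E\bigl[1-z^{\xi_S(v)-d}\bigr]. \tag{6}$$

**Lemma 3.** *There is a constant $b>0$ such that, as $\lambda\downarrow\lambda_c$ and $x\to0$,*
$$x_0\sim\frac{(d+1)A'(\lambda_c)}{b}(\lambda-\lambda_c),\qquad Q(x)=(b+o(1))\,x(x-x_0),\qquad \Lambda(x)\sim\frac{x}{d+1}.$$
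*If also $x_S\to0$, then $F(S)\sim c_G\,x_S$, where $c_G$ does not depend on $S$.*

*Proof.* By Lemma 1, $Q(x)/x$ takes the value $1-(d+1)A(\lambda)$ at $x=0$. Its $x$-derivative is jointly continuous, and at $(\lambda_c,0)$ it equals
$$b=\frac{d+2}{2(d+1)}-\frac{d+1}{2}\Lambda''(0)>0.$$
The first three claims follow from the mean value theorem.

The last term of (6) lies between $0$ and $g_S(\Lambda(x_S))=Q(x_S)=O(x_S^2)$. So we may take $c_G=\Theta'(0)+\bar nd/(d+1)$, with $\Theta$ evaluated at $\lambda_c$. ∎

### B. The Influence Formula

**Theorem 2.** *Fix $\lambda>1$, and consider any sequence of pairs $(G,S)$ with $|S|\to\infty$. If $\lambda>\lambda_c$, or if $|S|/D$ is bounded away from zero, then*
$$I(S)=D\,\bigl(F(S)+o(1)\bigr).$$

The proof uses two lemmas. The *size* of an RR set in $G^\lambda$ is the number of its newcomers plus the $G$-volume of its present users. A user is *$M$-exposed* if its RR set in $G^\lambda$ meets $S$ or has size above $M$.

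**Lemma 4.** *Fix $\lambda$. Let $D\to\infty$, and let the profile converge to one that has a root and value $F$. Then the number of $M$-exposed users, divided by $D$, converges in probability to a constant $F_M$. Moreover $F_M\downarrow F$ as $M\to\infty$. The same holds if the two arcs of each new edge share one coin.*

**Lemma 5.** *(i) Let $1<\lambda'<\lambda$. Condition on $G^{\lambda'}$ and its live arcs, and take two sets $B,B'$ of its users. For large $D$, the probability that $G^\lambda$ has no live path from $B$ to $B'$ is at most*
$$\exp(-c\operatorname{vol}B\,\operatorname{vol}B'/D).$$
*Here volumes are measured in $G^{\lambda'}$, and $c=c(\lambda',\lambda)>0$.*

*(ii) If $\lambda'>\lambda_c$, there is $c_1>0$ such that, as $|S|\to\infty$, the set reached from $S$ in $G^{\lambda'}$ has volume at least $c_1D$ with probability $1-o(1)$.*

The proofs are in Appendices B and C.

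*Proof of Theorem 2.* It suffices to treat subsequences along which the profile converges. Write $F^{\lambda}$ for the value of the limiting profile at growth factor $\lambda$. By Lemma 2 it exists, and $F(S)\to F^\lambda$.

Every influenced user is $M$-exposed. So Lemma 4 gives $\limsup I(S)/D\le F^\lambda$.

For the lower bound take $\lambda'<\lambda$, with $\lambda'>\lambda_c$ if $\lambda>\lambda_c$. With probability $1-o(1)$, the set reached in $G^{\lambda'}$ has volume at least $c_1D$ for some constant $c_1>0$. This follows from Lemma 5(ii) or from the bound on $|S|/D$.

An $M$-exposed user of $G^{\lambda'}$ is either already influenced or has an RR set of volume above $M$. Lemmas 4 and 5(i) therefore give
$$\liminf I(S)/D\ge(1-e^{-cc_1M})\,F^{\lambda'}.$$
Let $M\to\infty$, and then let $\lambda'\uparrow\lambda$ using Lemma 2(ii). ∎

## VI. Evolving Seeds Selection

Throughout this section $\lambda>\lambda_c$.

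### A. Seeds Selection: Problem Reformulation

Draw $v$ with probability $d_v/D$ and let $R=R(v)$. Then
$$g_S(y)=\mathbb E\bigl[1-(1+y)^{d-\operatorname{vol}R}\,\mathbb I(R\cap S=\emptyset)\bigr]. \tag{7}$$
Up to an additive constant, this is a weighted coverage function of $S$. An RR set of large volume is discounted, because the newcomers will probably reach it anyway.

The next lemma shows that a small budget covers few RR sets of small volume. Put
$$k=\max\{d,5\},\qquad \gamma=(k-1)^{1/k}=\max_{j\ge d}(j-1)^{1/j},\qquad L=\frac{\ln(1/\kappa)}{\ln\gamma},$$
where the maximum is over integers.

**Lemma 6.** *For $M\ge1$, $\ \Pr[R\cap S\ne\emptyset,\ \operatorname{vol}R\le M]\le M^3\gamma^M|S|/D$.*

*Proof.* On this event, $v$ is the end of a simple path of volume at most $M$ that starts in $S$. A non-backtracking random walk from $v_0$ follows such a path $v_0,\dots,v_i$ with probability at least
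$$\frac1{d_{v_0}}\prod_{0<h<i}\frac1{d_{v_h}-1}\ge\frac1{M\gamma^M}.$$
So each seed starts at most $M\gamma^M$ such paths of each length. There are at most $M$ lengths, and each endpoint is drawn with probability at most $M/D$. ∎

**Corollary 1.** *For fixed $\lambda>\lambda_c$, if $K\to\infty$ and $K=o(|E|)$, then every set of $K$ seeds has influence $(1-o(1))$ times the optimum.*

*Proof.* By Lemma 6, the profiles of all $K$-sets have the same subsequential limits. Apply Lemma 2(ii) and Theorem 2, noting that $F\ge\Theta(x_0)>0$. ∎

We now fix the constant in Theorem 1 and a rescaling:
$$c_*=\frac{A'(\lambda_c)}{b\ln\gamma},\qquad \bar x=\frac{Lx}{d+1}.$$
In the setting of Theorem 1(b), Lemma 3 gives $\bar x_0\to\tau$ whenever $\lambda\to\lambda_c$.

### B. Seed Selection: Algorithm Design

> **Algorithm 1: Selection by discounted RR sets.**
>
> 1. If $K<K_0$, evaluate all $K$-sets by simulation and return the best.
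> 2. Otherwise, for each grid point $x=x_0(1+\kappa)^i\le1$ with $i\ge0$, greedily choose a $K$-set $S_x$ for the function $S\mapsto g_S(\Lambda(x))$.
> 3. Accept $x$ if $g_{S_x}(\Lambda(x))\ge Q(x)$. Return $S_x$ for the largest accepted $x$.

The constant $K_0$ is chosen in Section VII-B. By Lemma 2, acceptance of $x$ implies $x_{S_x}\ge x$.

**Complexity.** Let $\eta=x_0^3$. Replace each discount $(1+\Lambda(x))^{d-j}$ by a nonnegative rational within $\eta$ of it, equal to zero for all large $j$. This changes (7) by at most $\eta$. Replace $Q(x)$ by a rational in $[Q(x)+\eta,\,Q(x)+2\eta]$, and accept $x_0$ unconditionally. These finitely many constants do not depend on $G$, and acceptance still implies $x_{S_x}\ge x$.

Only connected sets of bounded volume now matter. Each user lies in boundedly many of them, and each of their probabilities depends on boundedly many arcs. So steps 2 and 3 are deterministic and take $O(|E|+n\log n)$ arithmetic operations. The hidden constant depends on $m,p,d,\lambda$ and $\kappa$.

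For monotone submodular $h$ and a $K$-set $S^*$ with $h(S^*)\ge h(S_0)$, taking $i$ greedy steps from $S_0$ yields a set $S$ with [4]
$$h(S^*)-h(S)\le e^{-i/K}\bigl(h(S^*)-h(S_0)\bigr). \tag{8}$$
Hence $x$ is accepted whenever some $K$-set $S^*$ satisfies
$$(1-1/e)\,g_{S^*}(\Lambda(x))+g_\emptyset(\Lambda(x))/e\ \ge\ Q(x)+3\eta. \tag{9}$$

### C. Performance Analysis of Seed Selection

**Lemma 7.** *Let $(\lambda,\kappa)$ vary as in Theorem 1(b). Take arbitrary networks, budgets $K\le\kappa|E|$ and $K$-sets $S^*$. The output $S$ of steps 2 and 3 satisfies $\liminf F(S)/F(S^*)\ge\Psi(\tau)$.*

*Proof.* We pass to subsequences freely, so that the quantities below converge. Write $x^*=x_{S^*}$.

**1. Reduction to small roots.** By Lemma 6, the profiles of $S$ and $S^*$ have the same limit. If $x^*$ has a positive limit, Lemma 2(ii) gives $F(S)/F(S^*)\to1$.

Otherwise $x^*\to0$. The same lemma then gives $x_S\to0$ and $\lambda\to\lambda_c$. By Lemma 3, it suffices to show that $x_S\ge(\theta-o(1))x^*$ for each fixed $\theta\in(0,\Psi(\tau))$.

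This is clear if $\theta x^*\le x_0$. Otherwise, let $x$ be the largest grid point not exceeding $\theta x^*$, so that $x/x^*\to\theta$. We verify (9) at $x$. By Lemma 3,
$$Q(x^*)\ge(b-o(1))(1-\theta)(x^*)^2, \tag{10}$$
and so $\eta=o(Q(x^*))$. Let $u=\lim\bar x\in[\tau,\infty]$.

**2. The right side of (9).** By Lemma 3,
$$q:=\lim\frac{Q(x)}{Q(x^*)}=\lim\frac{x(x-x_0)}{x^*(x^*-x_0)}\le\theta^2<\theta.$$
We claim that also $q<1-e^{-1-u}$. There are four cases.

- If $u=\infty$, this is immediate.
- If $u=0$, then $\tau=0$, and so $\theta^2<1-1/e$.
- If $0<u=\tau<\infty$, then $q=0$.
- If $\tau<u<\infty$, then $q=u(u-\tau)/(w(w-\tau))$ with $w=u/\theta>w_\tau(u)$. The claim follows from (2).

**3. The left side of (9).** Put $y=\Lambda(x)$ and $y^*=\Lambda(x^*)$. We compare the contribution of each $R$ to the left side of (9) with its contribution to $g_{S^*}(y^*)=Q(x^*)$.

If $R$ misses $S^*$, the two contributions are $1-(1+y)^{d-\operatorname{vol}R}$ and the same expression at $y^*$. By concavity, the first is at least $y/y^*\ge x/x^*$ times the second.

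If $R$ meets $S^*$, they are $1-e^{-1}(1+y)^{d-\operatorname{vol}R}$ and $1$. The first is always at least $1-1/e$, which suffices when $u=0$.

When $u>0$, (10) gives $Q(x^*)=\Omega(L^{-2})$. By Lemma 6, the sets that meet $S^*$ and have volume at most $L-\sqrt L$ have total probability at most $L^3\gamma^{-\sqrt L}=o(Q(x^*))$. Every other set meeting $S^*$ contributes at least $1-e^{-1-u}-o(1)$, because $y\to0$ and $Ly\to u$.

The left side of (9) is therefore at least
$$\bigl(\min\{\theta,\,1-e^{-1-u}\}-o(1)\bigr)\,Q(x^*).$$
By step 2, (9) eventually holds. So $x$ is accepted, and $x_S\ge x$. ∎

## VII. Performance Limits of EIM

### A. Matching Hardness

We use Feige's theorem in the following form.

**Fact** ([3, Theorem 5.3 and its proof]). *For every $\delta>0$ there is $\Delta$ such that the following problem is NP-hard. The input is an integer $K$ and a set system on a universe $U$, with sets of size at most $\Delta$ and each element in at most $\Delta$ sets. One must distinguish the case that $K$ sets cover $U$ from the case that no $K$ sets cover more than $(1-1/e+\delta)|U|$ elements.*

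The bound $\Delta$ is read off from Feige's construction, which starts from 3SAT-5 and uses constant numbers of provers and repetitions. Discarding trivial cases, we assume that $|U|$ is large, the sets are nonempty, every element lies in a set, and $|U|/\Delta\le K\le|U|$. Put $\alpha=1-1/e+\delta$.

**Construction.** The parameters are a depth $t$ and a fraction $\mu$.

1. Create a user for each set, and a complete $(k-1)$-ary tree of depth $t$ for each element.
2. Join each set to the roots of its elements. Arcs from sets to roots and from parents to children have probability $1$. All other arcs, including those added below, have probability $0$.
3. To secure minimum degree $d$, put a $2d$-regular graph on the set users and on the leaves of each tree. Call the result the *core*.
4. Add disjoint $(d+1)$-cliques until the core holds a fraction $\mu$ of the volume. The rounding error vanishes as $|U|\to\infty$.

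We have $|E|\ge K(k-1)^t$. So the budget satisfies $K\le\kappa|E|$ once $(k-1)^t\ge1/\kappa$.

For fixed $\delta$ and $t\to\infty$, the following hold uniformly over instances:

- All trees have the same volume up to a factor $1+o(1)$.
- A user at depth $i$ has $\operatorname{vol}R(v)=ki+O(1)$.
- The set users, the users of depth less than $t-\sqrt t$, and any $K$ clique users have total volume $o(\mu D)$.

Call a $K$-set $S$ *poor* if it reaches, within $G$, users in at most $\alpha|U|$ trees. A seed set that is not poor yields $K$ sets covering more than $\alpha|U|$ elements: replace each seed inside a tree by a set containing that element.

Let $S^*$ be a $K$-set containing a full cover. Suppose that $I(S)\le\beta I(S^*)$ for all poor $S$ in all large instances that have such a cover. Then an algorithm with ratio above $\beta$ decides Feige's problem, so $\rho\le\beta$.

For fixed $t$ and $\mu$, the ratio $K/D$ is bounded below, and $F\ge K/D$. By Theorem 2, it therefore suffices to bound $F(S)/F(S^*)$.

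**Lemma 8.** *If $\lambda<\lambda_c$, then $\rho(\lambda,\kappa)\le1-1/e$.*

*Proof.* Fix a large $t$ and let $\mu\to0$. Let $H(S)$ be the set reached from $S$ within $G$. RR volumes are bounded, and unseeded clique users contribute zero to (7). So
$$g_S(y)=\operatorname{vol}H(S)/D+O(\mu y).$$

Put $\sigma=1-(d+1)A(\lambda)>0$. Applying (5) with $\pi_d=1$, and using $\Lambda(x)\le A(\lambda)x$, gives $Q(x)\ge\sigma x$. Thus $x_S=O(\mu)$. Since $Q(x)=\sigma x+O(x^2)$, we obtain
$$x_S=\frac{\operatorname{vol}H(S)}{\sigma D}+O(\mu^2).$$
By (6),
$$F(S)=\frac{c\operatorname{vol}H(S)+|H(S)|}{D}+O(\mu^2),$$
where $c>0$ does not depend on $S$.

For $S^*$ the main term has order $\mu$. For poor $S$, both $\operatorname{vol}H(S)$ and $|H(S)|$ are at most $\alpha+o_t(1)$ times their values at $S^*$. Choose $\delta$ small, then $t$ large, then $\mu$ small. ∎

**Lemma 9.** *In the setting of Theorem 1(b), $\limsup\rho(\lambda,\kappa)\le\Psi(\tau)$.*

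*Proof.* We may assume $\tau<\infty$, so $\lambda\to\lambda_c$. Fix $u>\tau$ and $\varepsilon>0$, and let $w=w_\tau(u)$. Choose
$$t=\lceil L/k\rceil,\qquad \mu\sim b\,w(w-\tau)\left(\frac{d+1}{L}\right)^2.$$
Then $(k-1)^t=\gamma^{kt}\ge1/\kappa$. All but an $o(1)$ fraction of the core's volume belongs to users with $\operatorname{vol}R(v)\sim L$.

Let $x$ satisfy $\bar x=s$, for a fixed $s>0$. Lemma 3 and (7) give
$$\frac{Q(x)}{\mu}\to\frac{s(s-\tau)}{w(w-\tau)},\qquad \frac{g_{S^*}(\Lambda(x))}{\mu}\to1,$$
and, for poor $S$,
$$\frac{g_S(\Lambda(x))}{\mu}\le1-(1-\alpha)e^{-s}+o(1).$$
By Lemma 2(i), the first two limits imply $\bar x_{S^*}\to w$.

By (2), the functions
$$\frac{s-\tau}{w(w-\tau)}\qquad\text{and}\qquad\frac{1-e^{-1-s}}{s}$$
agree at $s=u$. The first increases and the second decreases. So if $\delta$ is small enough, then eventually $Q(x)>g_S(\Lambda(x))$ at $s=u+\varepsilon$. Hence $\bar x_S\le u+\varepsilon$.

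Lemma 3 now gives $F(S)/F(S^*)\le(u+\varepsilon)/w+o(1)$. Let $\varepsilon\to0$ and take the infimum over $u$. ∎

### B. Proof of Theorem 1

**Part (a).** Greedy selection with simulation achieves $1-1/e-\varepsilon$ by (8). Lemma 8 gives the upper bound.

**Part (b).** Fix $\lambda>\lambda_c$ and $\kappa$. Since $F\ge\Theta(x_0)>0$, Theorem 2 provides $K_0$ such that
$$|I(S)-DF(S)|\le\kappa DF(S)$$
for all $G$ and all $S$ with $|S|\ge K_0$. Use this $K_0$ in Algorithm 1. For $K<K_0$, step 1 achieves the ratio $1-\kappa$ in polynomial time. Lemma 7 therefore gives $\liminf\rho\ge\Psi(\tau)$, and Lemma 9 gives the upper bound.

**Part (c).** We have $\Psi\ge\sqrt{1-1/e}>3/4$. By part (b) and compactness of $[0,\infty]$, there is $\kappa_0$ with $\rho(\lambda,\kappa_0)>3/4$ for all $\lambda\in(\lambda_c,\bar\lambda]$. It remains to treat $K>\kappa_0|E|$. Inputs of bounded size are handled by enumeration.

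Take any set $S_0$ of $\lceil\delta K\rceil$ users. Then $g_{S_0}\ge\delta\kappa_0/2$. The function $Q$ is nonincreasing in $\lambda$, and $Q(x)\le Cx^2$ at $\lambda_c$. So $x_{S_0}\ge\sqrt{\delta\kappa_0/(2C)}$.

By concavity $F(S_0)\ge\Theta(1)\,x_{S_0}$, and $\Theta(1)$ is at least its value at $\lambda_c$. The optimum $\mathrm{OPT}$ is at most $\bar\lambda D$. Theorem 2 therefore gives $I(S_0)\ge c\sqrt\delta\,\mathrm{OPT}$ on large inputs, with $c>0$ independent of $\lambda$ and $\delta$.

Add the remaining seeds greedily, using simulation. By (8), the ratio is at least
$$1-e^{-(1-\delta)}\bigl(1-c\sqrt\delta\bigr)-o(1).$$
For a small fixed $\delta$, this exceeds $1-1/e$ by a margin independent of $\lambda$. ∎

## VIII. Conclusion

Growth leaves the approximability of influence maximization unchanged below the factor $\lambda_c$ and improves it abruptly above. For small budgets, the optimal ratio jumps to $\sqrt{1-1/e}$ and then follows $\Psi$ to $1$. At any fixed growth factor beyond $\lambda_c$, all seed sets of a given large, sublinear size are nearly optimal, so the present probabilities need not be known.

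Our results concern a single campaign with a known growth factor. They do not determine the ratio at the point $\lambda=\lambda_c$, or its exact value above $\lambda_c$ for unrestricted budgets.

## Appendix A: Proof for Lemma 1

**Part (i).** Every non-gate node has a gate child with probability at least $p/\ell$. So an infinite tree has $Z=\infty$ almost surely.

Couple the trees for all $\lambda$ by deleting the nodes beyond position $\sqrt\lambda$, together with their descendants. Then $Z$ is nondecreasing in $\lambda$. At each fixed $\lambda$ it is almost surely left-continuous, since every gate has finitely many ancestors. It is also right-continuous, since a finite tree is unchanged by a small enough increase in $\lambda$. Part (i) follows from these facts and the concavity of $1-(1-x)^Z$.

**Part (ii).** Define
$$X(r)=C\bigl[(m+1)(r/\ell)^p-(m-1)(\ell/r)^p\bigr],$$
$$Y(r)=C(m-1)p\bigl[(\ell/r)^p-(r/\ell)^p\bigr].$$
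As $\lambda<\lambda_\infty$, we can choose $C>0$ so that $X(1)=1$. Then $X\ge1$ and $Y\ge0$ on $[1,\ell]$, with $Y(\ell)=0$ and $Y(1)=A(\lambda)$.

Put $\phi(r,a,f)=(aY(r)+fpX(r))/r$. Differentiation gives
$$X'(r)=\phi(r,m+1,m),\qquad Y'(r)=-p\,\phi(r,m,m-1).$$
Let $\mathcal Th$ denote the expected sum of a function $h$ over the non-gate children of a node. Let $\psi=fp/r$ be the expected number of gate children. Then
$$\mathcal T\phi+\psi=\frac ar\int_r^\ell(-Y')+\frac{fp}r\left(1+\int_1^rX'\right)=\phi.$$

On the types in use, $a\le m+1$ and $1\le f\le m$. So $\phi$ and $\psi$ lie between positive constants, and $\mathcal T\phi\le(1-\varepsilon)\phi$ for some $\varepsilon>0$. Thus $\sum_i\mathcal T^i$ is a bounded operator on bounded functions, and $\mathbb EZ=\sum_i\mathcal T^i\psi=\phi$.

Let $Z_i$ count the gates in the first $i$ generations. Offspring numbers have bounded second moments, so conditioning on the first generation gives
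$$\mathbb EZ_{i+1}^2\le\mathcal T(\mathbb EZ_i^2)+O(1).$$
Hence $\mathbb EZ^2$ is bounded.

We may therefore differentiate twice under the expectations. Joint continuity follows by dominating $Z$ with its value at a slightly larger $\lambda$. Finally, $\Theta'(0)>0$ because $\phi>0$, and
$$\Lambda'(0)=p\int_1^\ell\phi(r,m,m-1)\,dr=Y(1)=A(\lambda).\qquad∎$$

## Appendix B: Proof for Lemma 4

We first extend the PA tree. Give each gate an independent mark $\xi$, equal to $j$ with the limiting probability $\pi_j$, and equal to $\infty$ with the remaining probability. A gate with a finite mark continues as a node of type $(1,\xi+1,0)$.

There are two kinds of roots:

- Newcomer roots have type $(r,m,m)$ and mass $r\,dr/m$.
- Present roots have total mass $\bar n$. Mass $\nu_j$ has mark $j$ and type $(1,j,0)$, and the rest has mark $\infty$.

The size of a tree is its number of newcomer nodes plus the sum of its marks. Let $F_M$ be the mass of trees of size above $M$. The proof has four steps.

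**1. Interval representation.** Give the present half-edges distinct colors. The half-edge received in slot $j$ gets a new color $j$. The other half of that edge inherits the color of the half-edge picked.

From slot $j$ on, the picks among color $j$ and the older colors form a two-color Pólya urn started from $(1,D+2j-2)$. The picks among present colors form an urn started from $(1,\dots,1)$. These urns are independent, so de Finetti's theorem gives the following exact description, as in [17], [18].

Take independent $\zeta_j\sim\Gamma_1$ and $W_v\sim\Gamma_{d_v}$, and set
$$r_j=\exp\sum_{i\le j}\frac{\zeta_i}{D+2i-2}.$$
Then $1-r_{j-1}/r_j$ has law $\mathrm{Beta}(1,D+2j-2)$. Divide $[0,1]$ among the present users in proportion to $W_v$, and give $(r_{j-1},r_j]$ to the newcomer using slot $j$. Each slot $j$ independently picks a uniform point of $[0,r_j]$ and attaches to its owner.

A newcomer's position $r$ is the right end of its interval. Its weight $W$ is the sum of its $m$ variables $\zeta_j$.

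**2. The environment.** The environment consists of the $\zeta_j$, the $W_v$ and the live arcs of $G$. The following statements hold in probability.

*(E1)* We have $\sum_vW_v/D\to1$ and, by Kolmogorov's inequality, $\max_j|r_j-\sqrt{1+2j/D}|\to0$. Newcomers and present users of degree at most $M$ have weights $O(\log D)$. Consequently their intervals have length $(1+o(1))W/(Dr)$ uniformly, with $r=1$ for present users.

*(E2)* By the law of large numbers, $D^{-1}\sum_{\text{newcomers}}\delta_{(r,W)}$ converges weakly to $(r\,dr/m)\otimes\Gamma_m$. The convergence also holds after weighting by $W$.

*(E3)* Let $W(R)$ be the total weight of $R$. For $j\le M$ and bounded continuous $h$,
$$\frac1D\sum_v\mathbb I(\xi_S(v)=j)\,h(W(R(v)))\to\nu_j\int h\,d\Gamma_j,$$
$$\frac1D\sum_vW_v\,\mathbb I(\xi_S(v)=j)\,h(W(R(v)))\to\pi_j\int h\,d\Gamma_{j+1}.$$

To prove (E3), note that weighting by $W_v$ raises its Gamma shape by one and contributes the factor $d_v$. So the means converge as stated. The $v$-th summand vanishes if $d_v>M$. Otherwise it depends only on the weights and incoming arcs of users joined to $v$ by a path of volume at most $M$. There are $O_M(1)$ such users, and this relation is symmetric. So each summand has bounded variance and is independent of all but $O_M(1)$ others. Both normalized sums therefore have variance $O_M(1/D)$.

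By passing to subsequences on a common probability space, we may assume that (E1)–(E3) hold almost surely. We now condition on the environment.

**3. The backward search.** Search backward along live arcs from a uniformly random user. When the search starts at or enters a present user $v$, treat all of $R(v)$ as one node with mark $\xi_S(v)$. Stop once the size exceeds $M$, which includes meeting a seed.

To process a node, reveal the slots that land in its intervals and have a live arc toward it. For a newcomer, also reveal which of its unused slots have a live arc toward it, and where those slots land.

At most $M$ nodes are processed, and their intervals have total length $O_M(\log D/D)$. Conditioning on earlier steps therefore changes the probabilities for an unrevealed slot, outside these intervals, by a factor $1+o(1)$.

For the same reason, the search reaches a newcomer twice with probability $o(1)$. Each set $R(v)$ of volume at most $M$ meets the sets $R(v')$ of volume at most $M$ for only $O_M(1)$ users $v'$. So two such nodes overlap with probability $o(1)$ as well.

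Consider a node with position $r$ and weight $W$.

- A slot at position $r'>r$ lands in it with a live arc with probability $(1+o(1))pW/(Drr')$. These events are rare and independent. By (E2), they converge to a Poisson process of rate $pW/r$ on $(r,\ell]$. Their owners have $\Gamma_m$ weights and $m-1$ unused slots.
- An unused slot of the node has a live inward arc with probability $p$, and its point is asymptotically uniform on $[0,r]$. Above $1$, its owner has the size-biased weight $\Gamma_{m+1}$ by (E2), and has $m$ unused slots. Below $1$, (E3) gives mark $j\le M$ with probability $\pi_j$, and weight $\Gamma_{j+1}$. A larger mark stops the search.

These are the offspring laws of the extended tree. The root law converges by (E2) and (E3). By induction on the number of processed nodes, the stopped search converges in law to the stopped tree.

The same estimates show that searches from two independent roots converge to independent trees. So the number of $M$-exposed users, divided by $D$, has mean tending to $F_M$ and second moment tending to $F_M^2$. This gives convergence in probability.

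If the two arcs of each new edge share a coin, the argument is unchanged. The sharing matters only when a slot of an already reached newcomer lands in a processed interval, which has probability $o(1)$ apart from the slots forming the tree itself.

**4. The limit $M\to\infty$.** The numbers $F_M$ decrease to the mass of trees of infinite size.

Let $1-x^{(i)}$ be the probability that the tree of a gate has finite size and has at most $i$ gates on each line of descent, counting the gate itself. Then $x^{(0)}=1$. Given a gate's weight $W$, the number of its children that violate the condition for $i+1$ is Poisson with mean $W\Lambda(x^{(i)})$. Since $\mathbb Ee^{-Wy}=(1+y)^{-a}$ for $W\sim\Gamma_a$,
$$x^{(i+1)}=\Phi(\Lambda(x^{(i)})).$$
By (5) and Lemma 2, this sequence decreases to the root $x$.

So a gate has infinite size with probability $x$. Newcomer roots then contribute $\Theta(x)$, and present roots contribute $\bar n-\sum_j\nu_j(1+\Lambda(x))^{-j}$. The sum is $F$. ∎

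## Appendix C: Proof for Lemma 5

**Part (i).** Consider a newcomer who joins after $G^{\lambda'}$. Whatever the past, with probability at least
$$p^2\,\frac{\operatorname{vol}B\,\operatorname{vol}B'}{(\lambda D)^2}$$
its first slot attaches to $B$, its second attaches to $B'$, and the resulting path from $B$ to $B'$ is live. There are at least $(\lambda-\lambda')D/(2m)-1$ such newcomers, which gives the bound. The argument also applies when arcs share coins.

**Part (ii).** Set all present probabilities to zero, which can only shrink the cascade. A forward search tests each new edge in at most one direction. So we may let its two arcs share a coin without changing the law of the reached set. RR sets are then the clusters of an undirected graph.

Fix $\lambda_c<\lambda_1<\lambda_2<\lambda'$, and let $2c_0$ be the value of $\Theta(x_0)$ at $\lambda_1$. Apply Lemma 4 with no seeds, along subsequences. For every fixed $M$, with probability $1-o(1)$, the clusters of $G^{\lambda_1}$ with volume above $M$ have total volume at least $c_0D$. There are at most $\lambda_1D/M$ such clusters.

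Consider the ways to split them into two groups, each of volume at least $c_0D/3$. By part (i), the probability that the two groups of some split remain unconnected in $G^{\lambda_2}$ is at most
$$2^{\lambda_1D/M}\exp(-c\,c_0^2D/9).$$
This is $o(1)$ when $M$ is large.

If every split is connected, then some cluster of $G^{\lambda_2}$ has volume at least $c_0D/3$. Otherwise, collecting the merged clusters one at a time would produce an unconnected split.

By part (i) again, $S$ is connected to this cluster in $G^{\lambda'}$ with probability at least $1-\exp(-c'c_0|S|/3)=1-o(1)$. So we may take $c_1=c_0/3$. ∎
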